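\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\dg}{\textbf{($\dagger$)}}

\begin{document}

\begin{center}
\textbf{\Large Bandit Quickest Change Detection\\[4pt]
up to an Additive Constant,\\[4pt]
Uniformly in the Number of Streams}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{\large Abstract:} A learner monitors $K$ data streams and can observe $M$ of them at each step. One stream changes its law at an unknown time, and the learner must detect this quickly while keeping the mean time to a false alarm above $\gamma$. Procedures that are optimal up to an additive constant are known for fixed $K$, but the constant grows linearly with $K$. We determine the minimax delay, in Pollak's sense, up to an additive constant that is independent of $K$, $M$ and $\gamma$, whenever $\gamma\ge (K/M+\log K)^3$. Every stream may have its own pair of known laws. For identical streams the answer is $\log(M\gamma)/I+CK/M+O(1)$, where $I$ is the Kullback--Leibler divergence and $C$ is an explicit functional of the running minimum of the likelihood ratio. We treat the Shiryaev--Roberts statistics as the arms of a restless bandit of restart type and compute their Lagrangian index. This gives both the lower bound and an index algorithm that attains it.

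\section{Introduction}

\subsection{Background}

In bandit quickest change detection, also called change detection with sampling control, the learner decides where to look as well as when to stop. The model arises in surveillance, intrusion detection and industrial monitoring; see \cite{Gopalan} and the survey \cite{Halme}. For a single stream the optimal delay is $\log\gamma/I+O(1)$ \cite{Pollak}. A procedure is called \emph{first-order optimal} if the ratio of its delay to the optimum tends to one, and \emph{second-order optimal} if the difference stays bounded.

For a fixed set of sensing actions, Gopalan, Lakshminarayanan and Saligrama \cite{Gopalan} found the optimal delay up to a constant factor. Veeravalli, Fellouris and Moustakides \cite{VFM} obtained first-order optimality as $\gamma\to\infty$. Later work treats unknown laws \cite{Huang,Kartzman}, and rules of Thompson sampling type are studied in \cite{Doss,ZhangMei}. Without a sampling constraint, there are second-order results for fixed $K$ \cite{Fellouris} and first-order results for growing $K$ \cite{Chan}.

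The work closest to ours is that of Xu, Mei and Moustakides \cite{XMM}. Their rule samples one stream until its CUSUM statistic returns to zero, and then moves to the next in a fixed cycle. They prove that it is second-order optimal for $M=1$ and fixed $K$, under a variant of Lorden's criterion. Chaudhuri, Fellouris and Tajer \cite{CFT} extend this round robin rule and give a non-asymptotic upper bound, whose additive term is linear in $K$. The lower bounds in these two papers contain no such term. Yet this term dominates the delay as soon as $K$ is much larger than $\log\gamma$, which is the natural situation when not all streams can be watched. The question is therefore what the optimal delay is, and which procedure attains it, when the additive error may not depend on $K$. We know of no earlier answer, even for identical streams and $M=1$.

We answer this question for Pollak's criterion using the approach of Avrachenkov, Borkar and Shah \cite{ABS} to restless bandits. They take Whittle's relaxation \cite{Whittle} of the per-step constraint and rank the arms by the difference of two Q-values at a fixed Lagrange multiplier. This \emph{Lagrangian index} goes back to \cite{Brown,Gast}. They compute it by a renewal argument for the \emph{restart model}, in which the age $r$ of a probed arm becomes $1+rL$ with $L\in\{0,1\}$ random. Our starting point is that the Shiryaev--Roberts statistic of a stream follows the same recursion with $L$ a likelihood ratio, and that its time average is a lower bound on the delay. Change detection thus becomes a problem of minimizing average age.

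The optimality proof in \cite{ABS} shows that the arms become independent in stationarity when there are infinitely many, under a global attractor hypothesis. An additive constant requires more than such a limit. We evaluate the index on a virtual clock, for which the stationary law has an exact product form for every $K$. No attractor hypothesis is then needed, and the streams need not be identical.

Several ingredients of the algorithm are borrowed. Its visits to a stream are those of \cite{XMM}. Resting a stream for a time determined by the undershoot of its statistic is an idea of Banerjee and Veeravalli \cite{Banerjee}; see also \cite{Dalang} for one Brownian stream with an observation cost. Virtual clocks come from fair queueing \cite{Demers}, and a random initial state is used in \cite{Pollak}.

We state the model and the main theorem next. Section~\ref{sec:alg} derives the index and the algorithm and proves the upper bound. Section~\ref{sec:ex} evaluates the optimal delay in closed form in two cases and compares it with round robin. Section~\ref{sec:opt} proves the lower bound.

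\subsection{Model Formulation and Main Result}

Stream $j\in\{1,\dots,K\}$ produces variables $X^j_t$, $t\ge1$, independent over $j$ and $t$. It has a known pre-change law $F_j$ and a known post-change law $G_j\ll F_j$. Put $L^j=dG_j/dF_j$ and $L^j_t=L^j(X^j_t)$. Under $P_\infty$ every stream follows its pre-change law. Under $P_{j,\nu}$, $\nu\ge0$, the variables $X^j_t$ with $t>\nu$ have law $G_j$ instead. We assume the following throughout.

\medskip
\noindent\dg\ \textbf{Regularity:} There are $\rho\in(0,1)$ and $V<\infty$ such that, for all $j$,
$$E_{F_j}\sqrt{L^j}\le\rho,\qquad E_{G_j}\big[(\log^+L^j)^2\big]\le V.$$

\emph{All constants, including those in $O(\cdot)$, depend only on $\rho$ and $V$.} By Jensen's inequality, $I_j:=E_{G_j}\log L^j$ lies in $[-2\log\rho,\sqrt V]$.

A \emph{procedure} consists of controls $U^j_t\in\{0,1\}$ and an alarm time $T\ge1$. It observes $X^j_t$ if $U^j_t=1$. Let $\F_t$ be generated by its independent internal randomness and its observations up to time $t$. We require $U^j_{t}$ to be $\F_{t-1}$-measurable and $T$ to be a stopping time. Given integers $1\le M\le K$ and a real $\gamma\ge1$, the problem is:

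\medskip
\noindent\textbf{($P_0$)} Minimize Pollak's worst-case delay
\begin{equation}
D=\max_j\ \sup_{\nu:\,P_\infty(T>\nu)>0}E_{j,\nu}[\,T-\nu\mid T>\nu\,]
\end{equation}
subject to $E_\infty T\ge\gamma$ and $\sum_jU^j_t\le M$ for all $t$.
\medskip

We denote the infimum by $D^*$. To describe it, we need one more number for each stream. Whenever a single stream is under discussion we drop its label, and unsubscripted $P$ and $E$ refer to i.i.d.\ observations from its pre-change law. Let $\Lambda_0=1$, $\Lambda_t=L_1\cdots L_t$ and $m_t=\min_{0\le s\le t}\Lambda_s$. Define
\begin{equation}\label{C}
A=\sum_{t\ge0}E[m_t],\qquad A'=\sum_{t\ge0}E[m_t^2],\qquad C=\frac{A^2}{2A'}.
\end{equation}
Since $m_t\le\sqrt{m_t}\le\sqrt{\Lambda_t}$, we have $1\le A'\le A\le1/(1-\rho)$. Hence $1/2\le C=O(1)$.

The relaxed problem gives each stream an average sampling rate $\alpha_j$ and an alarm threshold $b_j$:

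\medskip
\noindent\textbf{($P_1$)} Over $\alpha_j\in(0,1]$ and $b_j\ge0$, minimize
\begin{equation}
\max_j\Big\{\frac{C_j}{\alpha_j}+\frac{b_j}{I_j}\Big\}
\quad\text{subject to}\quad
\sum_j\alpha_j\le M,\qquad\sum_j\alpha_je^{-b_j}\le\frac1\gamma.
\end{equation}

This is a convex program in $(\log\alpha_j,b_j)_j$ with compact sublevel sets. Let $d$ be its minimum. The feasible point $\alpha_j=M/K$, $b_j=\log(M\gamma)$ shows that
\begin{equation}\label{dsize}
1/2\le d=O\big(K/M+\log(M\gamma)\big).
\end{equation}

\begin{theorem}\label{main}
Under \dg, for all $1\le M\le K$ and $\gamma\ge1$,
$$|D^*-d|=O(\eta),\qquad\text{where}\quad\eta:=1+d^{3/2}\gamma^{-1/2}.$$
In particular, $|D^*-d|=O(1)$ whenever $\gamma\ge(K/M+\log K)^3$.
\end{theorem}

The second assertion follows from the first and \eqref{dsize}. To prove the first we may assume that
\begin{equation}\label{large}
\gamma\ge c_1d
\end{equation}
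for a constant $c_1$ as large as we wish. Indeed, if \eqref{large} fails, then $d=O(\eta)$, and the rule $T=\lceil\gamma\rceil$ gives $0\le D^*\le\lceil\gamma\rceil=O(d)$. Under \eqref{large}, the two halves of the result are Theorems~\ref{upper} and~\ref{lower}.

\section{An Index Algorithm for Change Detection}\label{sec:alg}

We first solve the Lagrangian problem of one stream. We then schedule a group of streams that share one observation per step, and finally combine at most $M$ such groups.

\subsection{The Lagrangian Index of a Stream}

Define the \emph{age} of stream $j$ to be its Shiryaev--Roberts statistic, shifted by one:
\begin{equation}\label{age}
R^j_0=1,\qquad
R^j_t=\begin{cases}1+R^j_{t-1}L^j_t,&U^j_t=1,\\ 1+R^j_{t-1},&U^j_t=0.\end{cases}
\end{equation}
A rarely sampled stream resembles the following idealized arm. Its age $r$ grows at unit speed and incurs cost at rate $r$. At any moment we may pay a price $\lambda$ to replace $r$ by $rL$ instantaneously. The dynamic programming equation for the average cost $g$ and relative value $h$ is
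\begin{equation}\label{DP}
\min\big\{\,r-g+h'(r),\ \ \lambda+Eh(rL)-h(r)\,\big\}=0.
\end{equation}
The idealization serves only as motivation. The proofs use the explicit solution below.

Fix a rate $\alpha\in(0,1]$ and set
\begin{equation}\label{params}
n=1/\alpha,\qquad a=An,\qquad\lambda=Cn^2,\qquad g=2Cn.
\end{equation}
For $r\ge0$ let
$$\kappa(r)=1-(1-r/a)_+^2,\qquad h(r)=\lambda\sum_{t\ge0}E\kappa(rm_t).$$

\begin{theorem}\label{bellman}
The function $h$ is nonnegative, nondecreasing, concave and differentiable, and:
\begin{enumerate}
\item[(i)] $h(r)=O(n^{3/2}\sqrt r)$;
\item[(ii)] $h'(r)\ge g-r$, with equality for $r\le a$;
\item[(iii)] $h(r)\le\lambda+Eh(rL)$, with equality for $r\ge a$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $\kappa$ is nonnegative, nondecreasing and concave, and $\kappa(r)\le\min\{1,2r/a\}\le\sqrt{2r/a}$. Since $E\sqrt{m_t}\le\rho^t$, the series converges and (i) holds.

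The derivative of $\kappa(rm_t)$ in $r$ lies in $[0,2m_t/a]$, so we may differentiate term by term:
$$h'(r)=\frac{2\lambda}{a}\sum_{t\ge0}E\big[m_t(1-rm_t/a)_+\big]\ge\frac{2\lambda A}{a}-\frac{2\lambda A'}{a^2}\,r=g-r.$$
For $r\le a$ the positive part has no effect, because $m_t\le1$. This proves (ii).

Write $m_{t+1}=\min\{1,L_1\tilde m_t\}$, where $(\tilde m_t)$ is a copy of $(m_t)$ independent of $L_1$. Then
$$h(r)=\lambda\kappa(r)+\lambda\sum_{t\ge0}E\kappa\big(r\min\{1,L_1\tilde m_t\}\big)\le\lambda+Eh(rL_1).$$
Equality holds for $r\ge a$, because $\kappa=1$ on $[a,\infty)$.
\end{proof}

Thus $(g,h)$ solves \eqref{DP}. The Lagrangian index is the first entry of the minimum in \eqref{DP} less the second. It is nonpositive for $r\le a$ and nonnegative for $r\ge a$. The corresponding policy waits until the age reaches $a$, and then samples until the age is again at most $a$. We call such a run of samples a \emph{visit}. Define
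$$\tau=\min\{t\ge1:\Lambda_t\le1\},\qquad Z=\Lambda_\tau,\qquad\mu=E\tau,\qquad q=E[1-Z].$$
A visit uses $\tau$ samples and leaves the age at $aZ$. It is followed by a wait of length $\zeta=a(1-Z)$.

Markov's inequality for $\sqrt{\Lambda_t}$ gives $P(\tau>t)\le\rho^t$, so $E\tau^2=O(1)$. Splitting the sums in \eqref{C} at time $\tau$ gives $A=\mu+E[Z]A$ and $A'=\mu+E[Z^2]A'$. Consequently,
\begin{equation}\label{ladder}
q=\frac\mu A\ge1-\rho,\qquad C=\frac{A\,E[1-Z^2]}{2q},\qquad E\zeta=\frac\mu\alpha.
\end{equation}

\subsection{Scheduling on a Virtual Clock}

Consider a group $\Sg$ of streams, with positive rates satisfying $\sum_{j\in\Sg}\alpha_j=1$ and thresholds $b_j\ge0$. Put $a_j=A_j/\alpha_j$. Each stream follows its own relaxed policy on a common virtual clock. This clock stands still during a visit and then jumps to the moment at which the next visit is due.

The state is a triple $(i,x,y)$. Here $i$ is the stream being visited and $x\ge1$ is the likelihood ratio accumulated in this visit. For $j\ne i$, $y_j$ is the virtual time left until stream $j$ is due. The virtual ages are $a_ix\ge a_i$ and $a_j-y_j\le a_j$. So, at these ages, the observed stream always has a largest Lagrangian index in its group.

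Put $\omega_j=\alpha_j/\mu_j=1/E\zeta_j$. Define a probability law $\xi_j$ on $[1,\infty)$ and a probability density $e_j$ on $(0,\infty)$ by
$$\xi_j(\cdot)=\frac1{\mu_j}\sum_{t\ge0}P(\tau_j>t,\ \Lambda^j_t\in\cdot),\qquad e_j(s)=\omega_jP(\zeta_j>s).$$
Let $\pi$ be the following law of the state. Choose $i$ with probability $\alpha_i$. Given $i$, draw $x\sim\xi_i$ and $y_j\sim e_j$, $j\ne i$, independently.

\begin{algorithm}[H]
\caption{Lagrangian index detector for one group $\Sg$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input} rates $\alpha_j$, thresholds $b_j$, redraw probability $p$
\State Draw $(i,x,y)$ from $\pi$
\For{$t=1,2,\dots$}
 \State Observe stream $i$ and set $x\gets xL^i_t$
 \If{$x>e^{b_i}$}
  \State Raise an alarm at stream $i$
 \ElsIf{$x\le1$}
  \State $y_i\gets a_i(1-x)$
  \State $i\gets\arg\min_{j\in\Sg}y_j$; \ $s\gets y_i$; \ $x\gets1$
  \State $y_j\gets y_j-s$ for all $j\in\Sg$
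 \EndIf
 \State With probability $p$, redraw $(i,x,y)$ from $\pi$
\EndFor
\end{algorithmic}
\end{algorithm}

The procedure stops at its first alarm. For the analysis we let the loop continue after alarms, so that the state is a Markov chain. The law $\pi$ is a version of the Palm law for a superposition of independent renewal processes; compare \cite{Cox}. We verify its invariance directly.

\begin{lemma}\label{invariant}
Under $P_\infty$, one pass through lines 4--11 preserves $\pi$, and ties in line 9 have probability zero. Starting from $\pi$, the pass raises an alarm with probability at most $\sum_{j\in\Sg}\alpha_je^{-b_j}$.
\end{lemma}

\begin{proof}
In the definition of $\xi_i$, the term $t=0$ is an atom of mass $1/\mu_i$ at $x=1$, and the other terms live on $(1,\infty)$. One observation sends term $t$ to term $t+1$, except for the mass on $\{\tau_i=t+1\}$, which ends the visit. Hence the restriction of $\pi$ to $\{x>1\}$ is reproduced.

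On the event that a visit ends, the vector $y$ after line 8 is distributed according to the measure
$$\sigma=\sum_{i\in\Sg}\omega_i\ \mathrm{Law}(\zeta_i)\otimes\bigotimes_{j\ne i}e_j .$$
Fix $k\in\Sg$ and numbers $u_j\ge0$, $j\ne k$. Let
$$\Pi(s)=\prod_{j\ne k}\int_{u_j+s}^\infty e_j(v)\,dv,$$
an absolutely continuous function. We compute $\sigma\{y_j-y_k>u_j\text{ for all }j\ne k\}$. The term $i=k$ contributes $\omega_kE\Pi(\zeta_k)$. Since $\omega_iP(\zeta_i>v)=e_i(v)$, the terms $i\ne k$ together contribute
$$-\int_0^\infty e_k(s)\Pi'(s)\,ds=-\omega_kE\int_0^{\zeta_k}\Pi'(s)\,ds=\omega_k\big(\Pi(0)-E\Pi(\zeta_k)\big).$$
The total is $\omega_k\Pi(0)$, which equals $\pi\{i=k,\ x=1,\ y_j>u_j\text{ for all }j\ne k\}$. Taking $u=0$ and summing over $k$ exhausts the mass of $\sigma$, so there are no ties. This proves invariance.

The first paragraph also shows that $\xi_j$ is invariant for $x\mapsto\max\{1,xL\}$. After $t$ iterations from $x_0\sim\xi_j$, this recursion gives
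$$\max\Big\{x_0\Lambda_t,\ \max_{1\le s\le t}L_{s+1}\cdots L_t\Big\}.$$
The first entry tends to zero in probability, and the second has the law of $\max_{s<t}\Lambda_s$. The maximal inequality for the martingale $\Lambda$ now gives $\xi_j\{x>e^{b_j}\}\le e^{-b_j}$. An alarm means that the state after the pass, which has law $\pi$, satisfies $x>e^{b_i}$. The bound follows.
\end{proof}

We shall use Lorden's inequality \cite{Lorden}. For a random walk with i.i.d.\ increments $\ell$ of positive mean, it bounds the expected overshoot of any level $b\ge0$ by $E[(\ell^+)^2]/E\ell$.

\begin{lemma}\label{fromzero}
Let $p=0$ and $j\in\Sg$. Under $P_{j,0}$, the expected time of the first alarm at stream $j$ is at most $C_j/\alpha_j+b_j/I_j+O(1)$.
\end{lemma}

\begin{proof}
We may generate the successive observations of each stream in advance. Define virtual time as the sum of the amounts $s$ subtracted so far in line 10. Let $i$ be the initial stream. The first visit to stream $k$ takes place at virtual time $y_k$, with $y_i=0$. Consecutive visits to $k$ are separated by the waits set in line 8. Given $i$, the virtual times and lengths of the visits are therefore independent across streams.

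\emph{Observations of stream $j$.} The variable $x$ starts at a value of at least one, and resetting it to one never decreases it. So after each observation of $j$, it dominates the product of all likelihood ratios observed from $j$. By Wald's identity and Lorden's inequality, the expected number of observations of $j$ up to its first alarm is at most $b_j/I_j+V/I_j^2$.

\emph{Virtual time of the alarm.} By a change of measure on each event $\{\tau=t\}$, a visit to $j$ that starts from $x=1$ ends with outcome in $dz$ with probability $zP(Z\in dz)$. It never ends with the remaining probability $q$. Let $\Theta$ be the virtual time of the first visit to $j$ that never ends. Since $\Lambda_t\to\infty$ a.s.\ under $G_j$, the first alarm at $j$ occurs during that visit or earlier.

The waits that follow the finite visits started from $x=1$ have expected sum
$$\sum_{l\ge0}(1-q)^l\,aE[Z(1-Z)]=\frac{aE[Z(1-Z)]}q\le a.$$
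If $i\ne j$, the initial wait has mean $E\zeta^2/(2E\zeta)=aE[(1-Z)^2]/(2q)$. By \eqref{ladder}, the conditional mean of $\Theta$ is then
$$\frac{aE[(1-Z)^2+2Z(1-Z)]}{2q}=\frac{aE[1-Z^2]}{2q}=\frac{C_j}{\alpha_j}.$$
If $i=j$, which has probability $\alpha_j$, the conditional mean is at most $2a_j$. Hence $E_{j,0}\Theta\le C_j/\alpha_j+2A_j$.

\emph{Observations of the other streams.} Fix $\theta\ge0$ and condition on $i$. For $k\notin\{i,j\}$, the virtual times of the visits form a stationary renewal process. On average $\omega_k\theta$ of them lie in $[0,\theta]$. The length of a visit is independent of its own virtual time, so these visits use $\mu_k\omega_k\theta=\alpha_k\theta$ observations on average.

If $i\ne j$, the remainder of the initial visit has mean length
$$\mu_i^{-1}\sum_{t\ge0}E(\tau_i-t)_+\le E\tau_i^2=O(1).$$
Since $\zeta_i\le a_i$, Wald's identity bounds the expected number of later visits to $i$ in $[0,\theta]$ by $(\theta+a_i)/E\zeta_i$. They use at most $\alpha_i\theta+A_i$ observations on average.

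Altogether, the visits in $[0,\theta]$ to streams other than $j$ use at most $\theta+O(1)$ observations on average. Given $i$, they are independent of $\Theta$, so we may substitute $\Theta$ for $\theta$ and average. Adding the observations of $j$ proves the lemma.
\end{proof}

Pollak's criterion conditions on the absence of an earlier alarm, and this disturbs stationarity. The rare redraws in line 12 control the disturbance uniformly in $\nu$.

\begin{lemma}\label{conditional}
Let $\delta$ be an upper bound on the expectation in Lemma~\ref{fromzero}, and let $\varepsilon\ge\sum_{k\in\Sg}\alpha_ke^{-b_k}$. Suppose that $4\varepsilon\le p<1/\delta$. Then the time $T$ of the first alarm satisfies, for all $\nu\ge0$,
$$E_{j,\nu}[T-\nu\mid T>\nu]\le\Big(1+\frac{4\varepsilon}p\Big)\frac\delta{1-p\delta}.$$
\end{lemma}

\begin{proof}
First let $\nu=0$. Divide time into rounds, each ending at an alarm at $j$ or at a redraw, whichever comes first. Up to the first alarm at $j$, the rounds are independent and start from $\pi$. A round has mean length at most $\delta$, and it ends without an alarm at $j$ with probability at most $p\delta$. Thus $E_{j,0}T\le\delta/(1-p\delta)$.

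Let $\pi_\nu$ be the $P_\infty$-law of the state after $\nu$ steps, given $T>\nu$. Put $c=1+4\varepsilon/p\le2$. By the Markov property it suffices to show that $\pi_\nu\le c\pi$ as measures. This holds for $\nu=0$. If it holds for $\nu$, then by Lemma~\ref{invariant} the next step raises an alarm with probability at most $c\varepsilon<1$, and
$$\pi_{\nu+1}\le\Big(\frac{(1-p)c}{1-c\varepsilon}+p\Big)\pi.$$
The factor is at most $c$ if and only if $c\varepsilon(c-p)\le p(c-1)$. This is true because $p(c-1)=4\varepsilon$ and $c\le2$.
\end{proof}

\subsection{Several Observations per Step}

Let $(\alpha,b)$ solve ($P_1$). List the streams by decreasing $\alpha_j$. Cut the list into consecutive groups, closing a group as soon as its total rate reaches one. Only the last group can have total rate below one, so there are at most $M$ groups. For a stream $j$ in a group of total rate $s$, set
$$\hat\alpha_j=\alpha_j/s,\qquad\hat b_j=b_j+\log^+(1/s)+\log2.$$
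Run Algorithm~\ref{alg} independently on each group, with parameters $(\hat\alpha,\hat b)$ and $p=(d\gamma)^{-1/2}$. Let $T$ be the time of the first alarm in any group.

\begin{theorem}\label{upper}
Under \dg\ and \eqref{large}, this procedure is feasible for ($P_0$) and has delay $D\le d+O(\eta)$.
\end{theorem}

\begin{proof}
At most $M$ streams are observed per step, and $\sum_j\hat\alpha_je^{-\hat b_j}\le1/(2\gamma)$. Lemma~\ref{invariant} and a union bound give $P_\infty(T\le t)\le t/(2\gamma)$. Therefore
$$E_\infty T\ge\sum_{t\ge0}\big(1-t/(2\gamma)\big)_+\ge\gamma.$$

Next we claim that $C_j/\hat\alpha_j+\hat b_j/I_j\le d+O(1)$. If $s\ge1$, then $s\le1+\alpha_j$, because the last member of the group has the smallest rate. So $C_j/\hat\alpha_j\le C_j/\alpha_j+C_j$. If $s<1$, then $\alpha_j\le s$ gives $C_j/\hat\alpha_j\le C_j/\alpha_j-(1/s-1)/2$. In this case the claim follows from
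\begin{equation}\label{loglin}
\sup_{u\ge1}\Big\{\frac{\log u}{I_j}-\frac{u-1}2\Big\}=O(1).
\end{equation}

The groups are independent. Conditioning on the absence of alarms in the other groups therefore has no effect on the group containing $j$, and their later alarms can only shorten the delay. Apply Lemma~\ref{conditional} with $\delta=d+O(1)=O(d)$ and $\varepsilon=1/\gamma$. Both $4\varepsilon/p$ and $p\delta$ are $O(\sqrt{d/\gamma})$, and so are at most $1/2$ by \eqref{large}. Hence
$$D\le(d+O(1))\big(1+O(\sqrt{d/\gamma})\big)=d+O(\eta).$$
\end{proof}

\section{Examples}\label{sec:ex}

Before proving the lower bound, we work out what Theorem~\ref{main} says in two cases.

\subsection{Identical Streams}

\begin{corollary}\label{homog}
If all streams have the same pair of laws and $\gamma\ge(K/M+\log K)^3$, then
$$D^*=\frac{\log(M\gamma)}I+C\,\frac KM+O(1).$$
\end{corollary}

\begin{proof}
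By convexity and symmetry, ($P_1$) has a symmetric solution. Writing $\alpha_j=M/(Ku)$, we get
$$d=\min_{u\ge1}\Big\{Cu\frac KM+\frac{\log^+(M\gamma/u)}I\Big\}.$$
Since $CK/M\ge1/2$, \eqref{loglin} shows that the value at $u=1$ is within $O(1)$ of the minimum.
\end{proof}

For instance, let the change be from Bernoulli$(\vartheta)$ to Bernoulli$(1-\vartheta)$, with $0<\vartheta<1/2$. Then $m_t$ runs through the powers of $z=\vartheta/(1-\vartheta)$ and spends mean time $1/(1-2\vartheta)$ at each. Summing the geometric series in \eqref{C} gives
$$A=\frac{1-\vartheta}{(1-2\vartheta)^2},\qquad C=\frac1{2(1-2\vartheta)^2}.$$

\begin{remark}
Take $M=1$ and consider the round robin rule of \cite{XMM}, with a change at time zero in the last stream of the cycle. Each visit to that stream is preceded by $K-1$ other visits. As $\gamma\to\infty$, their mean length tends to $\mu$, and the mean number of visits to the changed stream tends to $1/q$. The resulting term $(K-1)\mu/q=(K-1)A$ is the one in \cite[Proposition~2]{CFT} when $\log L$ has no atoms. By \eqref{ladder} and Jensen's inequality,
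$$A-C=\frac{A\,E[(1-Z)^2]}{2q}\ge\frac{Aq}2=\frac\mu2\ge\frac12 .$$
So the optimal coefficient of $K$ is strictly smaller than that of round robin for every pair of laws. In the Bernoulli example their ratio is $A/C=2(1-\vartheta)$.
\end{remark}

\subsection{Many Heterogeneous Streams}

Define $\bar n$ and $\bar I$ by
$$\bar n=\frac1M\sum_jC_j,\qquad\frac1{\bar I}=\frac{\sum_jC_j/I_j}{\sum_jC_j}.$$
For fixed $K$ and $\gamma\to\infty$, the coefficient of $\log\gamma$ in the delay is $1/\min_jI_j$. With many streams, a small shift of the sampling rates compensates the harder streams, and the harmonic mean $\bar I$ appears instead.

\begin{corollary}
If $\log^2(M\gamma)\le K/M\le\gamma^{1/3}$, then
$$D^*=\bar n+\frac{\log(M\gamma)}{\bar I}+O(1).$$
\end{corollary}

\begin{proof}
By \eqref{dsize}, $d=O(K/M)$ and $\eta=O(1)$, so it remains to evaluate $d$. Put $\ell=\log(M\gamma)$ and $f_j=\ell(1/\bar I-1/I_j)$. Then $\sum_jC_jf_j=0$, and $f_j^2\le c\bar n$ for a constant $c\ge\max_jC_j$.

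Take $u=\bar n+2c$, $\alpha_j=C_j/(u+f_j)$ and $b_j=\ell$. Since $|f_j|\le u/2$, we have $0<\alpha_j\le1$ and
$$\sum_j\alpha_j\le\sum_jC_j\Big(\frac1u-\frac{f_j}{u^2}+\frac{2f_j^2}{u^3}\Big)\le\frac Mu\Big(\bar n+\frac{2c\bar n^2}{u^2}\Big)\le M.$$
This point is therefore feasible, and $d\le u+\ell/\bar I$.

Conversely, let $(\alpha,b)$ be optimal, and let $v$ be the probability vector proportional to $(C_j/I_j)_j$. Average the inequalities $d\ge C_j/\alpha_j+b_j/I_j$ with weights proportional to $C_j$. The Cauchy--Schwarz inequality gives $d\ge\bar n+\sum_jv_jb_j/\bar I$. Since $v_j=O(1/K)$ and $1/\alpha_j\le2d=O(K/M)$,
$$\exp\Big(-\sum_jv_jb_j\Big)\le\sum_jv_je^{-b_j}\le\frac1\gamma\max_j\frac{v_j}{\alpha_j}=O\Big(\frac1{M\gamma}\Big).$$
Thus $\sum_jv_jb_j\ge\ell-O(1)$.
\end{proof}

\section{Second-Order Optimality}\label{sec:opt}

\subsection{Outline}

Given an arbitrary procedure, we construct a feasible point of ($P_1$) whose value exceeds the delay of the procedure by at most $O(\eta)$.
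\begin{enumerate}
\item The delay bounds the average age of each stream under $P_\infty$.
\item We add an entropy term to the relative value function $h$. The resulting potential shows that two contributions to the average age add up. One comes from the limited sampling rate, and the other from the evidence held at the alarm time.
\item Two streams rarely have large ages at the same alarm. This forces the streams to share the false alarm budget, as in the second constraint of ($P_1$).
\end{enumerate}

\subsection{Some Background Material}

In this subsection and in Lemmas~\ref{onestream} and~\ref{share}, we fix a procedure with bounded alarm time $T$ and delay $D\ge1$. We write
$$\Gamma=E_\infty T,\qquad N_j=\sum_{t=1}^TU^j_t,\qquad Y_j=\frac{R^j_T}{1+\Gamma}.$$
The first two statements below are classical for the Shiryaev--Roberts statistic; see \cite{PT}. We check that they survive adaptive sampling.

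\begin{lemma}\label{SR}
For all $j$ and all $i\ne j$,
$$E_\infty\sum_{t=0}^{T-1}R^j_t\le D\Gamma,\qquad E_\infty Y_j=1,\qquad E_\infty[Y_iY_j]\le\frac{3D}\Gamma.$$
\end{lemma}

\begin{proof}
Unrolling \eqref{age} gives
$$R^j_t=\sum_{\nu=0}^t\ \prod_{\nu<s\le t:\ U^j_s=1}L^j_s.$$
The $\nu$-th product is the density of $P_{j,\nu}$ with respect to $P_\infty$ on $\F_t$. Therefore
$$E_\infty\sum_{t<T}R^j_t=\sum_{\nu\ge0}\sum_{t\ge\nu}P_{j,\nu}(T>t)=\sum_{\nu\ge0}E_{j,\nu}(T-\nu)_+\le D\sum_{\nu\ge0}P_\infty(T>\nu),$$
and the last sum is $\Gamma$. The process $R^j_t-t$ is a $P_\infty$-martingale, so $E_\infty R^j_T=1+\Gamma$.

Independence of the streams gives $E_\infty[R^i_{t+1}R^j_{t+1}\mid\F_t]=(1+R^i_t)(1+R^j_t)$. Hence
$$E_\infty[R^i_TR^j_T]=1+E_\infty\sum_{t<T}(1+R^i_t+R^j_t)\le(1+2D)(1+\Gamma).$$
Dividing by $(1+\Gamma)^2$ gives the last statement.
\end{proof}

Thus $Y_j$ is a probability density. We measure the evidence about stream $j$ by its relative entropy
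$$H_j=E_\infty[Y_j\log Y_j]\ge0.$$
This is finite, because $T$ is bounded and $I_j<\infty$.

\subsection{Proof of the Lower Bound}

\begin{lemma}\label{onestream}
There is a constant $B_0\ge1$ with the following property. If $\alpha\in(0,1]$ satisfies $\alpha\Gamma\ge\max\{1,E_\infty N_j\}$, then
$$D\ge\frac{C_j}\alpha+\frac{H_j+\log(\alpha\Gamma)}{I_j}-B_0\big(1+\alpha^{-3/2}\Gamma^{-1/2}\big).$$
\end{lemma}

\begin{proof}
Drop the label $j$ and use the notation of \eqref{params}, so that $1\le n\le\Gamma$. Define
$$\psi(r)=(n+r)\log(1+r/n),\qquad\chi(r)=\sqrt{n(n+r)},\qquad\Phi=\frac\psi I+\frac\chi{(1-\rho)I}-h.$$
We bound the expected increment of each part under $P_\infty$ when the current age is $r$. The next age is $1+r$ after a passive step and $1+rL$ after an active step.

\emph{The part $-h$.} By Theorem~\ref{bellman}, the passive increment satisfies
$$h(r)-h(r+1)\le-h'(r+1)\le\min\{0,r+1-g\}\le r-g+1-(r-g)_+.$$
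The active increment satisfies $h(r)-Eh(1+rL)\le h(r)-Eh(rL)\le\lambda$.

\emph{The part $\psi$.} By convexity and $\log(1+x)\le\sqrt x$,
$$\psi(r+1)-\psi(r)\le1+\log\Big(1+\frac{r+1}n\Big)\le2+\sqrt{r/n}.$$
For an active step put $s=n+1+r$ and $\tilde L=1-r/s+(r/s)L$, so that $E\tilde L=1$. Convexity of $x\log x$ gives
$$E\psi(1+rL)-\psi(1+r)=sE[\tilde L\log\tilde L]\le rE[L\log L]=rI.$$
So the active increment is at most $rI+2+\sqrt{r/n}$.

\emph{The part $\chi$.} The passive increment is at most $1/2$. We have $\chi(1+rL)\le2n+\sqrt{nrL}$ and $\chi(r)\ge\sqrt{nr}$. So the active increment is at most $2n-(1-\rho)\sqrt{nr}$.

We now add the three parts. For a passive step,
$$\sqrt{r/n}\le\sqrt{2C}+\sqrt{(r-g)_+}\qquad\text{and}\qquad\sup_{x\ge0}\Big(\frac{\sqrt x}I-x\Big)=\frac1{4I^2}.$$
Hence the increment of $\Phi$ is at most $r-g+O(1)$. For an active step, $\sqrt{r/n}\le\sqrt{nr}$, so the expected increment is at most $r+\lambda+O(n)$. Since $g=O(n)$, both cases are covered by
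$$E_\infty[\Phi(R_{t+1})-\Phi(R_t)\mid\F_t]\le R_t-g+c+(\lambda+cn)U_{t+1}$$
for a constant $c>0$. Sum over $t<T$, and use Lemma~\ref{SR}, $E_\infty N_j\le\Gamma/n$ and $g-\lambda/n=Cn$. This gives
\begin{equation}\label{telescope}
E_\infty\Phi(R_T)-\Phi(1)\le\Gamma\,(D-Cn+2c).
\end{equation}

It remains to bound the left side from below. We have $\Phi(1)\le O(n)=O(\Gamma)$ and $\chi\ge0$. Theorem~\ref{bellman}(i) and Jensen's inequality give $E_\infty h(R_T)=O(n^{3/2}\sqrt\Gamma)$. Finally, $\psi(r)\ge r\log(r/n)$ gives
$$E_\infty\psi(R_T)\ge(1+\Gamma)\Big(H_j+\log\frac{1+\Gamma}n\Big)\ge\Gamma\Big(H_j+\log\frac\Gamma n\Big).$$
Substitute these bounds in \eqref{telescope} and divide by $\Gamma$.
\end{proof}

The next lemma is a Fano-type argument, with a prior chosen to fit the numbers $H_j$.

\begin{lemma}\label{share}
Let $W=\sum_je^{-H_j}$ and $\beta=\sqrt{3D/\Gamma}$. If $\beta\le1/2$, then
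$$\log W\le2\log2+2\beta\max_jH_j.$$
\end{lemma}

\begin{proof}
Put $w_j=e^{-H_j}/W$ and $S=\sum_jw_jY_j$, so that $E_\infty S=1$. Let $Q$ be the following joint law of a label $J$ and the data. The label has law $w$, and given $J=j$ the data have density $Y_j$ with respect to $P_\infty$. The posterior probability of $j$ is then $w_jY_j/S$. The conditional entropy of $J$ given the data is
$$E_Q\log\frac S{w_JY_J}=E_\infty[S\log S]+\sum_jw_j\Big(\log\frac1{w_j}-H_j\Big)\ge\log W.$$

Let $\hat J$ maximize $w_jY_j$, and put $\Delta=S-w_{\hat J}Y_{\hat J}$. Then $Q(J\ne\hat J)=E_\infty\Delta$, and
$$\Delta^2\le S\Delta\le\sum_jw_jY_j(S-w_jY_j)=\sum_{i\ne j}w_iw_jY_iY_j.$$
Lemma~\ref{SR} and the Cauchy--Schwarz inequality give $Q(J\ne\hat J)\le\beta$.

The entropy of the posterior is at most its cross-entropy with any probability vector. Take the average of $w$ and the point mass at $\hat J$. We obtain
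$$\log W\le\log2+Q(J\ne\hat J)\max_j\log\frac1{w_j}\le\log2+\beta\Big(\log W+\max_jH_j\Big).$$
The lemma follows since $\beta\le1/2$.
\end{proof}

\begin{theorem}\label{lower}
Under \dg\ and \eqref{large}, every procedure that is feasible for ($P_0$) has delay at least $d-O(\eta)$.
\end{theorem}

\begin{proof}
Replacing $T$ by $\min\{T,t_0\}$ does not increase the delay, and for large $t_0$ it leaves $\Gamma\ge\gamma/2$. So we may assume that $T$ is bounded and $\Gamma\ge\gamma/2$. We may also assume $D\le d$, since otherwise there is nothing to prove. In particular, $d\ge1$.

Set $\alpha_j=E_\infty N_j/\Gamma$. Then $\alpha_j\le1$ and $\sum_j\alpha_j\le M$. We first show that no rate is too small. Let $c_0=4(B_0+2)$, and take $c_1$ in \eqref{large} so large that $\Gamma\ge16B_0^2c_0d$. If $\alpha_j\le1/(c_0d)$, then Lemma~\ref{onestream} with $\alpha=1/(c_0d)$ gives
$$D\ge\frac{c_0d}2-B_0-\frac{c_0d}4\ge2d,$$
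a contradiction. Hence $\alpha_j>1/(c_0d)$ and $\alpha_j\Gamma\ge1$ for every $j$.

Lemma~\ref{onestream} with $\alpha=\alpha_j$ now gives
\begin{equation}\label{each}
\frac{C_j}{\alpha_j}+\frac{H_j+\log(\alpha_j\Gamma)}{I_j}\le D+O(\eta)\qquad\text{for all }j.
\end{equation}
Under \eqref{large} we have $\eta=O(d)$, so \eqref{each} implies $\max_jH_j=O(d)$. Moreover, $\beta\le\sqrt{6d/\gamma}\le1/2$. Lemma~\ref{share} therefore yields $\log^+W=O(\eta)$.

Define
$$b_j=H_j+\log(\alpha_j\Gamma)+\log^+W+\log2\ \ge0.$$
Then
$$\sum_j\alpha_je^{-b_j}=\frac W{2\Gamma\max\{W,1\}}\le\frac1\gamma,$$
so $(\alpha,b)$ is feasible for ($P_1$). By \eqref{each} its value is at most $D+O(\eta)$. Thus $d\le D+O(\eta)$.
\end{proof}

Theorems~\ref{upper} and~\ref{lower} together prove Theorem~\ref{main}.

\begin{remark}
Lorden's criterion and its variants take an essential supremum over the past where Pollak's takes an average. Theorem~\ref{lower} therefore applies to them too. We do not claim that it is tight for them.
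\end{remark}

\section{Conclusion}

We have shown that the minimax delay of bandit quickest change detection equals the value of an explicit convex program up to an additive constant, once $\gamma\ge(K/M+\log K)^3$. The constant does not depend on the number of streams, the sampling budget or the false alarm level. One explicit solution of the single-stream Lagrangian problem supplies both the index used by the algorithm and the potential used in the lower bound. Our results assume known laws and a single affected stream. Unknown post-change laws and several affected streams are not covered.

\end{document}
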